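# LIPSCHITZ MANIFOLDS OF SUBGRADIENTS BEYOND PROX-REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The localized subgradient graph of a prox-regular function is a Lipschitz manifold because a linear canonical transformation turns it into the gradient graph of a $\mathcal C^{1+}$ function, the Moreau envelope. We determine how far this explanation reaches. For every $n\ge2$ there is a $\mathcal C^1$ function on $\mathbb R^n$ whose gradient graph is a Lipschitz manifold, with constant as near 1 as desired, although no $\mathcal C^1$ canonical transformation reduces any piece of it to the prox-regular case. For subsmooth functions, which include the $\mathcal C^1$, amenable and prox-regular ones, this example is extremal. With constant 1 a linear canonical reduction exists locally, and with any constant a bi-Lipschitz one does. The last result rests on a transposition theorem: for subsmooth $f$ and any matrix $A$, the localized mapping $\partial f+A$ is strongly regular if and only if $\partial f+A^*$ is, and the moduli agree.

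**Keywords.** Prox-regularity, Lipschitz manifolds, Moreau envelopes, canonical transformations, strong regularity, subsmooth functions, topological degree.

## 1. Introduction

Let $f:\mathbb R^n\to\overline{\mathbb R}$, let $\partial f$ be its limiting subgradient mapping, and let $\bar v\in\partial f(\bar x)$. The *$f$-attentive $\varepsilon$-localization* of $\partial f$ is the mapping $T$ with

$$\operatorname{gph}T=\{(x,v)\in\operatorname{gph}\partial f : |x-\bar x|<\varepsilon,\ |v-\bar v|<\varepsilon,\ |f(x)-f(\bar x)|<\varepsilon\}.$$

Poliquin and Rockafellar [11, Thm. 4.7] proved that when $f$ is prox-regular at $\bar x$ for $\bar v$, the set $\operatorname{gph}T$ is a *Lipschitz manifold* of dimension $n$ around $(\bar x,\bar v)$. This means that a local $\mathcal C^1$ diffeomorphism of $\mathbb R^{2n}$ identifies it with the graph of a Lipschitz mapping from an open subset of $\mathbb R^n$ into $\mathbb R^n$.

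Their proof gives more. After normalization, the transformation

$$(x,v)\mapsto(x+\lambda v,\,v)\tag{1.1}$$

identifies $\operatorname{gph}T$ locally with $\operatorname{gph}\nabla e_\lambda$, where the Moreau envelope $e_\lambda$ is of class $\mathcal C^{1+}$ (it has a Lipschitz gradient). The second-order theory in [11] depends on the outcome being a gradient. That happens because (1.1) preserves the form

$$\sigma\big((\xi,\eta),(\xi',\eta')\big)=\langle\eta,\xi'\rangle-\langle\eta',\xi\rangle .$$

We call a bi-Lipschitz mapping between open subsets of $\mathbb R^{2n}$ *canonical* if its derivative preserves $\sigma$ almost everywhere. An $n$-dimensional subspace on which $\sigma$ vanishes is *Lagrangian*.

The literal converse of the manifold theorem is false, as $-|x|^{3/2}$ on $\mathbb R$ shows. Jasper and Wang [6] have shown that a locally Lipschitz proximal mapping does not force prox-regularity either. A more serious question is whether every Lipschitz manifold of subgradients comes from a prox-regular function *after a canonical change of coordinates*. This is so for the convex functions and saddle functions treated by Rockafellar [14] through Minty's parameterization [9]. For smooth Lagrangian manifolds it is the classical existence of local generating functions [1]. The question bears on theories that take the manifold property as a hypothesis, such as that of Gfrerer and Outrata [5].

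We answer it in the following class, a localized form of notions due to Spingarn [17] and to Aussel, Daniilidis and Thibault [2].

**Definition 1.1.** The function $f$ is *subsmooth at $\bar x$ for $\bar v$* if it is locally l.s.c. at $\bar x$ and there are $\varepsilon>0$ and a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)\to0$ as $t\searrow0$, such that

$$f(x')\ge f(x)+\langle v,x'-x\rangle-\omega(|x'-x|)\,|x'-x|\tag{1.2}$$

whenever $|x'-\bar x|<\varepsilon$ and $(x,v)\in\operatorname{gph}T$.

Section 2 prepares the tools. In Section 3 we construct, for $n\ge2$, a $\mathcal C^1$ function for which the answer is negative at every point if the change of coordinates must be $\mathcal C^1$. Its gradient graph has Lipschitz constant arbitrarily near 1 in suitable orthonormal coordinates. We then prove that at constant 1, the constant in Minty's parameterization, the answer is positive for all subsmooth functions.

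In the example, the part of the proximal mapping is played by resolvents $(\nabla f+A)^{-1}$ in which $A-A^*$ is forced to have maximal rank. Section 4 is about such nonsymmetric resolvents. We prove for subsmooth $f$ that $T+A$ is strongly regular in the sense of Robinson [12] exactly when $T+A^*$ is. For the normal cone mapping of a polyhedron this can be read from the determinant criterion in [13]. Beyond polyhedra, criteria such as those of Pang, Sun and Sun [10] also involve a topological index, whose behavior under transposition is not evident. We know of no earlier proof even for the normal cone mapping of a general closed convex set.

In Section 5 we deduce that, for subsmooth functions, a bi-Lipschitz canonical change of coordinates always suffices. Two examples show what goes wrong without subsmoothness.

## 2. Subsmoothness and Lipschitz Manifolds

**Example 2.1.** *A function that is prox-regular at $\bar x$ for $\bar v$ is subsmooth there. So is any function that is amenable at $\bar x$, in particular any $\mathcal C^1$ function and any proper l.s.c. convex function.*

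**Detail.** Prox-regularity is the case $\omega(t)=rt/2$. For an amenable function, use the proof of [11, Prop. 2.5], estimating the Taylor remainder of the inner $\mathcal C^1$ mapping by the modulus of continuity of its Jacobian. $\square$

Applying (1.2) at both $(\bar x,\bar v)$ and $(x,v)$ shows that $f(x)\to f(\bar x)$ as $x\to\bar x$ in $\operatorname{dom}T$. Decreasing $\varepsilon$ therefore leaves $\operatorname{gph}T$ unchanged near $(\bar x,\bar v)$. In proofs we normalize to $\bar x=0$, $\bar v=0$, $f(0)=0$.

**Lemma 2.2.** *Let $f$ be subsmooth at $\bar x$ for $\bar v$. There is a Lipschitz function $g$ on $\mathbb R^n$ such that $\operatorname{gph}\partial g$ agrees with $\operatorname{gph}T$ near $(\bar x,\bar v)$, the mapping $\partial g$ equals Clarke's generalized gradient, and*

$$g(x+h)\ge g(x)+\langle v,h\rangle-\omega_1(|h|)\,|h|\quad\text{for all }x,h\text{ and }v\in\partial g(x).\tag{2.1}$$

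*Here $\omega_1$ is nondecreasing and $\omega_1(t)\to0$ as $t\searrow0$.*

**Proof.** We may take $\omega$ bounded and continuous. Put $k(h)=\int_0^{2|h|}\omega(t)\,dt$. Then $k(h)\ge\omega(|h|)|h|$, and $\nabla k$ is bounded, uniformly continuous and zero at 0. Let $\omega_1$ be its modulus of continuity, and define

$$g(x)=\sup_{(y,v)\in\operatorname{gph}T}\{f(y)+\langle v,x-y\rangle-k(x-y)\}.$$

Passing to the closure of the bounded set of triples $(y,v,f(y))$ makes this a maximum over a compact family of $\mathcal C^1$ functions. So $\partial g(x)$ is the convex hull of the active gradients and is Clarke's generalized gradient [15, Thm. 10.31]. This gives (2.1). By (1.2), $g(x)\le f(x)$ for $|x|<\varepsilon$. Hence $g=f$ on $\operatorname{dom}T$, and $\operatorname{gph}T\subset\operatorname{gph}\partial g$.

For the reverse inclusion, fix $\delta\in(0,\varepsilon)$ with $\omega(\delta)<\varepsilon/8$ and $\omega_1(2\delta)<\varepsilon/4$. Let $v\in\partial g(x)$ with $|v|<\varepsilon/8$, and minimize

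$$\Phi(y)=f(y)-\langle v,y\rangle+\tfrac\varepsilon2|y-x|\quad\text{over }|y|\le\delta .$$

Since $f(y)\ge-\varepsilon|y|/8$ on this ball, the inequality $\Phi(y)\le\Phi(0)$ forces $|y|\le4|x|$ and $|f(y)|\le\varepsilon|x|$. For small $x$, local closedness of $\operatorname{epi}f$ therefore yields an interior minimizer $y$. The sum rule gives $v'=v-\frac\varepsilon2u\in T(y)$, where $|u|\le1$ and $\langle u,y-x\rangle=|y-x|$. Two applications of (2.1) give

$$-\tfrac\varepsilon2|y-x|=\langle v'-v,y-x\rangle\ge-2\omega_1(2\delta)|y-x|,$$

so $y=x$. Thus $x\in\operatorname{dom}T$ and $f(x)=g(x)$. As $f\ge g$ near $x$, (2.1) shows that $v\in\partial f(x)$, whence $v\in T(x)$. $\square$

In particular, $\partial g$ is upper semicontinuous with nonempty compact convex values, and the chain rule and mean value theorem of [3] apply to it.

**Lemma 2.3.** *Let $g$ be as in Lemma 2.2, and let $(X,V)$ be a Lipschitz mapping from an open subset of $\mathbb R^n$ into $\operatorname{gph}\partial g$. At almost every point, $\sigma$ vanishes on the range of its derivative.*

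**Proof.** Wherever $X$ and $g\circ X$ are differentiable, (2.1) gives $\partial_j(g\circ X)=\langle V,\partial_jX\rangle$. Hence, as distributions,

$$0=\partial_i\langle V,\partial_jX\rangle-\partial_j\langle V,\partial_iX\rangle=\langle\partial_iV,\partial_jX\rangle-\langle\partial_jV,\partial_iX\rangle .$$

The second equality is checked by mollifying $X$. $\square$

We say that $T+A$ is *strongly regular* at the pair $(\bar x,\bar v)\in\operatorname{gph}T$ if, near $(\bar v+A\bar x,\bar x)$, the graph of $(T+A)^{-1}$ is that of a single-valued Lipschitz mapping $R$ defined on a neighborhood of $\bar v+A\bar x$. Its *modulus* is the infimum of the Lipschitz constants of $R$ on such neighborhoods.

The *paratingent cone* $\Pi$ of a set $M\subset\mathbb R^{2n}$ at $\bar p\in M$ consists of all limits of $(p_k-q_k)/t_k$, where $p_k,q_k\to\bar p$ in $M$ and $t_k\searrow0$. It is closed, and a $\mathcal C^1$ diffeomorphism transforms it by its derivative at $\bar p$. Call an $n$-dimensional subspace $W$ *transversal* if $W\cap\Pi=\{0\}$. The next lemma is standard; compare Kummer [8].

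**Lemma 2.4.** *Let $M$ be a Lipschitz manifold of dimension $n$ around $\bar p$, and let $\pi:\mathbb R^{2n}\to\mathbb R^n$ be linear and onto. Then $\pi$ is bi-Lipschitz from a neighborhood of $\bar p$ in $M$ onto a neighborhood of $\pi(\bar p)$ if and only if $\ker\pi$ is transversal.*

*Moreover, $\operatorname{gph}T$ is such a manifold around $(\bar x,\bar v)$ if and only if $T+A$ is strongly regular there for some matrix $A$.*

**Proof.** By compactness of the unit sphere, transversality is equivalent to an estimate $|\pi(p-q)|\ge c|p-q|$, with $c>0$, for $p,q\in M$ near $\bar p$. Invariance of domain then makes the image a neighborhood.

A Lipschitz graph has the vertical subspace as a transversal, so $M$ has a transversal. Transversality is an open condition on $W$, so there is one of the form $W_A=\{(\xi,-A\xi):\xi\in\mathbb R^n\}$. For $M=\operatorname{gph}T$, the first assertion with $\pi(x,v)=v+Ax$ gives strong regularity. Conversely, $(x,v)\mapsto(v+Ax,x)$ carries $\operatorname{gph}T$ locally onto $\operatorname{gph}R$. $\square$

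## 3. Limits of Smooth Changes of Coordinates

By an *$\ell$-Lipschitz graph* in $\mathbb R^{2n}$ we mean a set $\{a+G(a):a\in O\}$, where $O$ is open in an $n$-dimensional subspace $E$ and $G:O\to E^\perp$ has Lipschitz constant at most $\ell$.

**Theorem 3.1.** *For every $n\ge2$ and $\ell>1$ there is a $\mathcal C^1$ function $f$ on $\mathbb R^n$ with the following properties.*

(a) *The set $\operatorname{gph}\nabla f$ is an $\ell$-Lipschitz graph over an entire $n$-dimensional subspace.*

(b) *If $\nabla f+A$ is strongly regular at even one point, then $\operatorname{rank}(A-A^*)=2\lfloor n/2\rfloor$.*

(c) *At no point $p\in\operatorname{gph}\nabla f$ is there a $\mathcal C^1$ canonical transformation carrying $\operatorname{gph}\nabla f$, near $p$, onto the localized subgradient graph of a function that is prox-regular at the image of $p$.*

The construction uses the logarithmic cutoff familiar from the failure of sup-norm estimates between second derivatives; see de Leeuw and Mirkil [4].

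**Proof.** Let $m=\lfloor n/2\rfloor$. We first work on $\mathbb R^{2m}=\mathbb C^m$, writing $J$ for multiplication by $i$. Fix $\alpha\in(0,1/2)$ with $(1+2\alpha)/(1-2\alpha)\le\ell^2$. Let $\mathcal X$ be the set of $\mathcal C^1$ functions satisfying

$$|\langle\nabla f(x')-\nabla f(x),\,J(x'-x)\rangle|\le\alpha|x'-x|^2\quad\text{for all }x,x'.\tag{3.1}$$

This set is closed under locally uniform convergence of functions and gradients, so it is a Baire space. For a symmetric matrix $B$, put $[B]=\max_{|\xi|=1}|\langle B\xi,J\xi\rangle|$. A smooth $f$ belongs to $\mathcal X$ exactly when $[\nabla^2f]\le\alpha$ everywhere. Note that $[B]=0$ when $B$ commutes with $J$.

**Claim 1.** Every $f\in\mathcal X$ satisfies (a) on $\mathbb R^{2m}$.

Use the orthonormal coordinates $z_\pm=(v\pm Jx)/\sqrt2$. For differences between points of the graph, (3.1) gives

$$|\Delta z_-|^2-|\Delta z_+|^2\le2\alpha|\Delta x|^2\le2\alpha\big(|\Delta z_+|^2+|\Delta z_-|^2\big),$$

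so $|\Delta z_-|\le\ell|\Delta z_+|$. The mapping $I+J^*\nabla f$ is continuous and strongly monotone, hence onto. Thus $z_+$ takes every value, which proves the claim.

**Claim 2.** For some $f\in\mathcal X$, the paratingent cone of $\operatorname{gph}\nabla f$ at every point contains

$$N=\{(\xi,\eta):\langle\eta,J\xi\rangle=0\}.$$

Fix an open ball $U$, an integer $k\ge1$, and $(\xi,\eta)\in N$ with $\xi\ne0$. Let $\mathcal G$ be the set of $f\in\mathcal X$ such that

$$|\nabla f(x+t\xi)-\nabla f(x)-t\eta|<t/k\quad\text{for some }x\in U,\ t\in(0,1/k).$$

It is open in $\mathcal X$, and we show that it is dense. By mollifying and multiplying by a factor slightly below 1, it suffices to approximate a smooth $f$ with $[\nabla^2f]\le\alpha'<\alpha$. We may suppose $0\in U$.

The complex inner product of $\xi$ and $\eta$ is real, so some Hermitian matrix takes $\xi$ to $\eta$. This is a real symmetric $B$ with $[B]=0$ and $B\xi=\eta$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $\theta,r\in(0,1)$, put $\chi_r(x)=\chi(\theta\log(|x|/r))$, with $\chi_r(0)=1$, and

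$$f_r(x)=f(x)+\tfrac12\chi_r(x)\big\langle(B-\nabla^2f(0))x,\,x\big\rangle .$$

This function is smooth and equals $f$ for $|x|\ge r$. We have $|x||\nabla\chi_r|+|x|^2\|\nabla^2\chi_r\|=O(\theta)$ uniformly in $r$. Hence on $|x|\le r$,

$$\nabla^2f_r=(1-\chi_r)\nabla^2f(0)+\chi_rB+O(\theta)+O(r).$$

Fix $\theta$ small. Then $f_r\in\mathcal X$ for all small $r$, and $f_r\in\mathcal G$ because $\nabla^2f_r(0)=B$. Also $f_r\to f$ in $\mathcal C^1$ as $r\searrow0$. So $\mathcal G$ is dense.

Now intersect the sets $\mathcal G$ over all rational balls, all $k$, and a countable dense set of pairs in $N$ with $\xi\ne0$. Any function in the intersection satisfies Claim 2.

Take such a function. If $n$ is odd, regard it as a function on $\mathbb R^{2m}\times\mathbb R$ independent of the last variable. This multiplies its graph by the line $\{v_n=0\}$ and preserves (a).

**Claim 3.** At every point of the graph, $\sigma$ has rank $2m$ on every transversal $W$.

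For even $n$, let $W'=W$. For odd $n$, let $W'$ be the image of $W\cap\{\eta_n=0\}$ under deletion of the coordinates $\xi_n,\eta_n$. Deletion preserves $\sigma$ on this subspace, and it is injective there because the $\xi_n$-axis lies in the paratingent cone. In both cases $\dim W'\ge2m$ and $W'\cap N=\{0\}$.

Since $N$ contains the vertical subspace, $W'$ is the graph of a $2m\times2m$ matrix $D$. The quadratic form $q(\xi)=\langle D\xi,J\xi\rangle$ vanishes only at 0, so it is definite. Consequently

$$\langle(D-D^*)\xi,J\xi\rangle=q(\xi)+q(J\xi)\ne0\quad\text{for }\xi\ne0 .$$

Thus $D-D^*$ is invertible, and $\sigma$ is nondegenerate on $W'$. The rank of $\sigma$ on $W$ is therefore at least $2m$. Being even and at most $n$, it equals $2m$.

Property (b) follows from Lemma 2.4, since the rank of $\sigma$ on $W_A$ is that of $A-A^*$.

For (c), the localized graph of a prox-regular function satisfies $\langle\Delta v,\Delta x\rangle\ge-r|\Delta x|^2$ for some $r$ [11, Thm. 3.2]. It therefore has the Lagrangian transversal $W_{(r+1)I}$. A $\mathcal C^1$ canonical transformation would pull this back to a Lagrangian transversal for $\operatorname{gph}\nabla f$, contrary to Claim 3. $\square$

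The restriction $n\ge2$ is necessary, because every line in $\mathbb R^2$ is Lagrangian. The restriction $\ell>1$ is necessary too.

**Theorem 3.2.** *Let $f$ be subsmooth at $\bar x$ for $\bar v$, and suppose that $\operatorname{gph}T$ agrees near $(\bar x,\bar v)$ with a 1-Lipschitz graph. Then an orthogonal linear canonical transformation carries $\operatorname{gph}T$, near that point, onto the gradient graph of a $\mathcal C^{1+}$ function.*

**Proof.** It suffices to find a Lagrangian transversal. An orthogonal canonical transformation makes that subspace vertical. The manifold then becomes the graph of a Lipschitz mapping by Lemma 2.4. Its Jacobian is symmetric almost everywhere by Lemma 2.3, so the mapping is locally a gradient.

Let $E$ and $G$ describe the 1-Lipschitz graph, and put $F=E^\perp$. Write $\sigma(p,q)=\langle\Omega p,q\rangle$, where $\Omega(x,v)=(v,-x)$. Let $Q$ equal $I$ on $E$ and $-I$ on $F$, and set

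$$Q_c=\tfrac12(Q+\Omega Q\Omega^{-1}),\qquad Q_a=\tfrac12(Q-\Omega Q\Omega^{-1}).$$

Both are symmetric. Both $\Omega$ and $Q_c$ anticommute with $Q_a$, the latter because $Q^2=I$. So they preserve $Z=\ker Q_a$ and map each of the positive and negative spectral subspaces $N_+,N_-$ of $Q_a$ into the other. It follows that $\dim N_+=\dim N_-$, that $\sigma$ vanishes on $N_-$, and that

$$\langle Qp,p\rangle=\langle Q_ap,p\rangle<0\quad\text{for }0\ne p\in N_- .\tag{3.2}$$

On $Z$ the operators $Q$ and $\Omega$ commute, and $Z=E_0\oplus F_0$ with $E_0=E\cap\Omega E$ and $F_0=F\cap\Omega F$. The trace of $Q$ is zero both on $\mathbb R^{2n}$ and on $N_+\oplus N_-$, so $\dim E_0=\dim F_0$. Let $E_1,F_1$ be the orthogonal complements of $E_0,F_0$ in $E,F$.

At almost every point, the derivative $D$ of $G$ has norm at most 1 and a Lagrangian graph. For $a\in E_0$ this gives

$$0=\sigma(a+Da,\ \Omega a+D\Omega a)=|a|^2+\langle\Omega Da,D\Omega a\rangle .$$

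Equality must hold in the Cauchy–Schwarz inequality, so $|Da|=|a|$ and $D\Omega a=-\Omega Da$. Thus $D$ maps $E_0$ isometrically onto $F_0$. Since $\|D\|\le1$, we get $D^*D=I$ on $E_0$, and hence $DE_1\subset F_1$.

Locally, then, $G(a_0+a_1)=G_0(a_0)+G_1(a_1)$, where $G_j$ is nonexpansive from a ball in $E_j$ into $F_j$. The mapping $G_0$ satisfies the conjugate Cauchy–Riemann equations, so it is harmonic. In Hilbert–Schmidt norms, $|\nabla G_0|^2$ is constant and has Laplacian $2|\nabla^2G_0|^2$. Therefore $G_0$ is affine.

Let $\Lambda\subset Z$ be the graph of its linear part. It has half the dimension of $Z$, and $\sigma$ vanishes on it. The paratingent cone lies in

$$\Lambda\oplus\{p\in Z^\perp:\langle Qp,p\rangle\ge0\}.$$

By (3.2), the Lagrangian subspace $\Omega\Lambda\oplus N_-$ meets this set only at 0. $\square$

## 4. Transposition of Resolvents

Theorem 3.1(b) shows that nonsymmetric matrices $A$ cannot be avoided. For such matrices there are two resolvents to compare.

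**Theorem 4.1.** *Let $f$ be subsmooth at $\bar x$ for $\bar v$, and let $A$ be any $n\times n$ matrix. Then $T+A$ is strongly regular at $(\bar x,\bar v)$ if and only if $T+A^*$ is. The two moduli are equal.*

For $\mathcal C^2$ functions this is linear algebra. In general, symmetry of derivatives is not enough (see Example 5.2), and the proof uses the function values.

Normalize, and replace $T$ by the mapping $\partial g$ of Lemma 2.2. Suppose that $\partial g+A$ is strongly regular at $(0,0)$ with modulus $\kappa$, and read $1/0$ as $\infty$. Put

$$S=\partial g+A^*,\qquad d_w(x)=\operatorname{dist}(w,S(x)).$$

The main step is a deformation along which the residual $d_w$ grows.

**Lemma 4.2.** *For each $c\in(0,1/\kappa)$ there is $\delta>0$ with the following property. Let $|w|<\delta$, let $\gamma>0$, and let $X\subset\{|x|<\delta\}$ be a compact set on which $d_w>0$. Then there is a continuous $H:X\times[0,\delta]\to\mathbb R^n$ with*

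$$|H(x,t)-x|\le t,\qquad d_w(H(x,t))\ge ct-\gamma .\tag{4.1}$$

**Proof.** We use the function

$$\Psi(x,h)=g(x+h)-g(x)+\langle A^*x-w,h\rangle .$$

Its form is suggested by the composition of a kernel with its adjoint in microlocal analysis [7], although nothing from that theory is needed. By (2.1),

$$\Psi(x,h)\ge-\big(d_w(x)+\omega_1(|h|)\big)|h| .\tag{4.2}$$

The Clarke generalized gradient of $\Psi$ lies in the compact convex set

$$\Gamma(x,h)=\{(v'-v+Ah,\ v'+A^*x-w):v\in\partial g(x),\ v'\in\partial g(x+h)\}.$$

The first component involves $A$, and so is controlled by our hypothesis.

Choose $c<c_1<c_2<1/\kappa$. Strong regularity provides $\rho>0$ such that

$$|v'-v+A(x'-x)|\ge c_2|x'-x|\tag{4.3}$$

for all $(x,v),(x',v')\in\operatorname{gph}\partial g$ whose four components have norm at most $\rho$. Put $C=4c_2/\rho$, and choose $\delta>0$ with

$$3\delta\le\rho,\qquad(3\|A\|+1+c_2)\delta\le\rho/2,\qquad c_1e^{-C\delta}\ge c .$$

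Let $O=\{(x,h):|x|<2\delta,\ 0<|h|<\delta\}$. We claim that

$$|a|+C|h||b|\ge c_2|h|\quad\text{for }(x,h)\in O,\ (a,b)\in\Gamma(x,h).\tag{4.4}$$

Otherwise $|a|<c_2|h|$ and $|b|<\rho/4$. The vectors $v,v'$ that produce $(a,b)$ then have norm at most $\rho$, and (4.3) is violated.

By (4.4) and the minimax theorem, for each $(x,h)\in O$ there are vectors $p,q$ with $|p|\le1$ and $|q|\le C$ such that $\langle a,p\rangle+|h|\langle b,q\rangle\le-c_2|h|$ on $\Gamma(x,h)$. By upper semicontinuity the same vectors work nearby, with $c_1$ in place of $c_2$. A partition of unity now gives smooth fields $p,q$ on $O$, with the same bounds, such that

$$\langle a,p(x,h)\rangle+|h|\langle b,q(x,h)\rangle\le-c_1|h|\quad\text{for all }(a,b)\in\Gamma(x,h).\tag{4.5}$$

Next we choose initial values. For $x\in X$, the point $w$ can be strictly separated from $S(x)$. Upper semicontinuity and another partition of unity give a continuous $u:X\to\mathbb R^n\setminus\{0\}$ with

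$$\langle v+A^*x-w,u(x)\rangle<0\quad\text{for all }v\in\partial g(x).$$

By compactness, this persists for $v\in\partial g(x')$ when $|x'-x|$ is below some fixed positive number. The mean value theorem then gives $\Psi(x,\tau u(x))<0$ on $X$ for all small $\tau>0$.

For $x_0\in X$, solve

$$\dot x=p(x,h),\qquad\dot h=|h|\,q(x,h),\qquad(x(0),h(0))=(x_0,\tau u(x_0)).$$

Here $|\dot x|\le1$, and $\log|h|$ changes at rate at most $C$. If $\tau$ is small, all these solutions exist in $O$ on $[0,\delta]$ and satisfy $\omega_1(|h(t)|)\le\gamma$. The chain rule and (4.5) give

$$\Psi(x(t),h(t))\le-c_1\int_0^t|h(s)|\,ds\le-c_1e^{-C\delta}\,t\,|h(t)|\le-ct\,|h(t)| .$$

Comparing with (4.2) and dividing by $|h(t)|$, we obtain $d_w(x(t))\ge ct-\gamma$. Take $H(x_0,t)=x(t)$. $\square$

**Proof of Theorem 4.1.** By symmetry it suffices to show, for each $c\in(0,1/\kappa)$, that $S$ is strongly regular with modulus at most $1/c$. Take $\delta$ from Lemma 4.2.

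**Claim 1.** If $|w|<\delta$ and $|z|+d_w(z)/c<\delta$, then $S^{-1}(w)$ contains a point within distance $d_w(z)/c$ of $z$.

If not, then since $S^{-1}(w)$ is closed, it misses a closed ball $X$ with center $z$ and radius $s$, where $d_w(z)/c<s<\delta-|z|$. Apply Lemma 4.2 with $\gamma<cs-d_w(z)$. The mapping $x\mapsto z+x-H(x,s)$ takes $X$ into itself, so it has a fixed point by Brouwer's theorem. At that point $H(x,s)=z$, and (4.1) gives $d_w(z)\ge cs-\gamma$. This contradiction proves Claim 1.

Let $R$ be the Lipschitz localization of $(\partial g+A)^{-1}$, and put

$$\psi(y)=y+(A^*-A)R(y),\quad\text{so that}\quad\psi(y)\in S(R(y)).$$

Choose a closed ball $Y$ about 0 on which $R$ is defined and $|\psi|<c\delta/4$. Then choose $\beta\in(0,\min\{\delta,c\delta/4\})$ so small that the conditions $|x|<\beta$, $|w|<\beta$, $w\in S(x)$ imply

$$y:=w+(A-A^*)x\in Y,\qquad x=R(y),\qquad w=\psi(y).$$

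For $|w|<\beta$, let $Z_w=\{x\in S^{-1}(w):|x|<\beta\}$. The connected set $R(Y)$ contains $Z_w$, and

$$d_w<c\delta/2\quad\text{on }R(Y).\tag{4.6}$$

**Claim 2.** If $Z_w$ is finite, it has at most one point.

Suppose that it contains distinct points $z_1,z_2$. Take a sphere $X\subset\{|x|<\beta\}$ that misses $Z_w$, with center $z_1$ and radius $s<|z_1-z_2|/2$. Apply Lemma 4.2 with $\gamma<\min\{cs,c\delta/2\}$.

The homotopy $H$ avoids $z_1$ and $z_2$. For $t<s$ this follows from the first inequality in (4.1), and for $t\ge s$ from the second. So $H(\cdot,\delta)$ has the same winding numbers as the inclusion of $X$, namely 1 about $z_1$ and 0 about $z_2$. (The winding number is the Brouwer degree of any continuous extension to the ball.)

On the other hand, $d_w>c\delta/2$ on $H(X,\delta)$. By (4.6) this image misses the connected set $R(Y)$, which contains both points. The two winding numbers must therefore be equal. This contradiction proves Claim 2.

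Since $\psi$ is Lipschitz, the area formula shows that $Y\cap\psi^{-1}(w)$ is finite for almost every $w$. So $Z_w$ has at most one point for a dense set of $w$. If any $Z_w$ had two points, Claim 1 would give two points in $Z_{w'}$ for all $w'$ near $w$. Hence $Z_w$ has at most one point whenever $|w|<\beta$.

Claim 1 with $z=0$ shows that, for small $w$, the set $Z_w$ does contain a point $R'(w)$, and $|R'(w)|\le|w|/c$. Claim 1 with $z=R'(w')$, together with uniqueness, then gives $|R'(w)-R'(w')|\le|w-w'|/c$ for all small $w,w'$. $\square$

In the convex case there is a global version. With $f$ an indicator function, it covers affine variational inequalities over arbitrary nonempty closed convex sets.

**Corollary 4.3.** *Let $f$ be proper, l.s.c. and convex. If $(\partial f+A)^{-1}$ is single-valued on all of $\mathbb R^n$ with Lipschitz constant $\kappa$, then so is $(\partial f+A^*)^{-1}$.*

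**Proof.** Convex functions are subdifferentially continuous, so Theorem 4.1 applies to $\partial f$ itself at every point of its graph. Thus $(x,v)\mapsto v+A^*x$ is a local homeomorphism from $\operatorname{gph}\partial f$ to $\mathbb R^n$, and the $x$-components of its local inverses have modulus at most $\kappa$. Partial lifts of line segments are therefore Lipschitz, and they extend to full lifts because the graph is closed.

The mapping is thus a covering. The graph is connected [9] and $\mathbb R^n$ is simply connected, so it is a homeomorphism. The local bound $\kappa$ gives the global one. $\square$

## 5. Lipschitz Changes of Coordinates

We can now show that the obstruction in Theorem 3.1(c) disappears when $\mathcal C^1$ is relaxed to bi-Lipschitz.

**Theorem 5.1.** *Let $f$ be subsmooth at $\bar x$ for $\bar v$, and suppose that $\operatorname{gph}T$ is a Lipschitz manifold of dimension $n$ around $(\bar x,\bar v)$. Then there is a bi-Lipschitz canonical transformation $\Theta$, from a neighborhood of $(\bar x,\bar v)$ onto a neighborhood of $(0,0)$, under which $\operatorname{gph}T$ corresponds to $\{0\}\times\mathbb R^n$, the subgradient graph of the indicator of $\{0\}$.*

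**Proof.** Normalize. By Lemma 2.4, some $(T+A)^{-1}$ has a single-valued Lipschitz localization $R$. By Theorem 4.1, $(T+A^*)^{-1}$ has one too, say $R'$. Near the origin, define

$$\Theta(x,v)=(x',v')=\big(x-R(v+Ax),\ \ v+A^*R(v+Ax)\big).\tag{5.1}$$

Then $x'=0$ if and only if $x=R(v+Ax)$, that is, $v\in T(x)$.

Whenever $x'=x-z$ and $v'=v+A^*z$, we have

$$v+Ax-Az=v'+Ax'-A^*z .$$

For small vectors, the left side lies in $T(z)$ exactly when $z=R(v+Ax)$, and the right side lies in $T(z)$ exactly when $z=R'(v'+Ax')$. So $\Theta$ has the Lipschitz local inverse

$$(x',v')\mapsto\big(x'+R'(v'+Ax'),\ \ v'-A^*R'(v'+Ax')\big).$$

For almost every $(x,v)$, the mapping $R$ has a derivative $D$ at $v+Ax$, and the conclusion of Lemma 2.3 holds there for $y\mapsto(R(y),y-AR(y))$. For $j=1,2$, take vectors $p_j=(\xi_j,\eta_j)$ and put $\zeta_j=\eta_j+A\xi_j$ and $m_j=D\zeta_j$. The derivative of $\Theta$ sends $p_j$ to $p_j'=(\xi_j-m_j,\ \eta_j+A^*m_j)$. Expansion gives

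$$\sigma(p_1',p_2')=\sigma(p_1,p_2)-\sigma\big((m_1,\zeta_1-Am_1),\,(m_2,\zeta_2-Am_2)\big).$$

The last term vanishes by Lemma 2.3, so $\Theta$ is canonical. $\square$

For prox-regular $f$ one can take $A=\lambda^{-1}I$. Then $R=R'$, and $R(v+Ax)$ is the local proximal point of $x+\lambda v$. For $A=J$, the correspondence between $v+Ax$ and $v+A^*x$ on the graph is, up to linear changes, the one that has $f$ as its Poincaré generating function; see [18].

We close with two examples on the hypotheses. The first is one of the Lagrangian cones of Schoen and Wolfson [16].

**Example 5.2.** *There is a mapping $T:\mathbb R^2\rightrightarrows\mathbb R^2$ whose graph is a Lipschitz manifold with Lagrangian tangent planes away from the origin, such that $T+J$ is strongly regular at $(0,0)$ but $T+J^*$ is not.*

**Detail.** Put $u=v+Jx$ and $w=v-Jx$. Define $\operatorname{gph}T$ by $w=\psi(u)$, where $\psi(re^{i\theta})=re^{2i\theta}/\sqrt2$. This mapping is Lipschitz and preserves the area form. Since $du_1\wedge du_2-dw_1\wedge dw_2=2\sigma$, the tangent planes are Lagrangian. The mapping $(T+J)^{-1}(u)=(2J)^{-1}(u-\psi(u))$ is Lipschitz. But $(T-J)^{-1}(w)$ has two points for each $w\ne0$, and both tend to 0 with $w$. $\square$

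**Example 5.3.** *There is a locally Lipschitz function $f$ on $\mathbb R^3$ such that $\operatorname{gph}\partial f$ is a Lipschitz manifold of dimension 3 around $(0,0)$, while the conclusions of Theorems 4.1 and 5.1 both fail there.*

**Detail.** Let $C\subset\mathbb R$ be closed and nowhere dense, with positive measure in every neighborhood of 0. Put $s(t)=\int_0^t1_C$ and

$$f(x)=x_2\,s(x_1)+\min\{|x_3|,\ \operatorname{dist}(x_1,C)-|x_3|\}.$$

Restricting $f$ to lines parallel to the third axis shows that a proximal subgradient with $|v_3|<1$ can occur only where $x_3=0$ and $x_1\notin C$. Near such a point $s$ is constant and $f=x_2s(x_1)+|x_3|$. Taking limits, we find that the part of $\operatorname{gph}\partial f$ with $|v_3|<1$ is

$$\big\{\big((x_1,x_2,0),\,(0,s(x_1),t)\big):x_1,x_2\in\mathbb R,\ |t|<1\big\}.$$

Let $Ax=(-x_2,x_1,0)$. On this manifold,

$$v+Ax=(-x_2,\ s(x_1)+x_1,\ t),\qquad v+A^*x=(x_2,\ s(x_1)-x_1,\ t).$$

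The first expression is bi-Lipschitz in $(x_1,x_2,t)$. The second has no Lipschitz inverse near 0, because $s'=1$ at the density points of $C$. So transposition fails.

Suppose that a transformation $\Theta$ as in Theorem 5.1 existed. By Fubini's theorem, $\Theta^{-1}$ would pull $\sigma$ back to zero on almost every subspace $\{x\}\times\mathbb R^3$ near the origin. By weak continuity of $2\times2$ minors, it would do so on $\{0\}\times\mathbb R^3$. Almost every tangent space of the manifold near the origin would then be Lagrangian. This is false wherever $s'(x_1)=1$. $\square$
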